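# LIMITS OF THE ‘SURROGATE PROBLEM’ METHODOLOGY: $\Pi_2^p$-COMPLETENESS AND A SHARP CONDITIONING THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate problem method of Gokbayrak and Cassandras optimizes over integer allocations by interpolating between neighboring feasible states. Its authors asked which feasible sets permit this. We show that deciding the question is $\Pi_2^p$-complete, both for one capacity equation with nearly equal weights written in binary and for resources of capacity at most two shared by at most three users. We then turn to identical resources and $N$ users, where interpolation is always possible. Every smooth strongly convex cost with condition number at most $1+2/\sqrt N-4/N$ has a convex surrogate. For quadratic costs with condition number at most $1+2/\sqrt N+3/N$, deciding whether one exists is $\Pi_2^p$-complete. For a fixed condition number in $(1,4]$ and at least $N$ resources, neighborhoods of width $\Theta(\sqrt N)$ are sufficient for a convex surrogate and, in the worst case, necessary.

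## 1 Introduction

We study the minimization of an expected cost $J(r)$ over a finite set $A_d\subset\mathbb Z_+^N$ of allocations. The basic case is that of $K$ identical resources and $N\ge2$ users:

$$A_d=\Big\{r\in\mathbb Z_+^N:\ \sum_i r_i=K\Big\}.\tag{1}$$

Gokbayrak and Cassandras [1] approach this problem through a continuous state $\rho\in A_c=\operatorname{conv}(A_d)$. They write $\rho$ as a convex combination of feasible states obtained by rounding its components. The same combination of costs defines a surrogate cost, on which gradient steps are taken. They prove that the combination always exists for (1), and they establish convergence under a sign condition, (H1), on the surrogate gradient.

Two questions remain. The first is posed in the conclusions of [1]: to which other feasible sets does the method apply? A later version [2] handles arbitrary sets by admitting infeasible states, and recovers the optimum under additional conditions, but it does not characterize the sets on which feasible neighbors suffice. The second question concerns costs. The neighbors can be selected in many ways, so for which costs can they be selected to make the surrogate convex?

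In the language of discrete convex analysis, these questions ask whether $A_d$ and $J$ are *integrally convex*, a notion introduced by Favati and Tardella [3] and surveyed in [4]. Midpoint characterizations are known [3],[5], as are sufficient conditions. In particular, diagonally dominant convex quadratics are integrally convex on $\mathbb Z^N$ [3]. By Cauchy–Schwarz, this covers unconstrained quadratics with condition number up to $(\sqrt N+1)/(\sqrt N-1)$. Several related recognition problems are coNP-complete: integrality of polyhedra [6], total dual integrality [7], and M-convexity of quadratics with possibly infinite coefficients [8]. We know of no earlier determination of the complexity of integral convexity.

We show that both questions are complete for $\Pi_2^p$, the class of “for all … there exists …” problems. Hence, unless NP = coNP, neither answer always has a short certificate. Unless the polynomial hierarchy collapses, there is no polynomial-time test even with an integer programming oracle. We also locate where the difficulty begins.

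| Question | Always yes | $\Pi_2^p$-complete |
|---|---|---|
| Does the method apply to $a'r=K$? | equal weights [1] | binary-encoded weights within a factor $1+2^{-N}$ |
| Does it apply to shared resources? | unit capacities, or at most two users per resource | capacities at most 2 and at most three users per resource |
| Is there a convex surrogate on (1)? | condition number at most $1+\frac2{\sqrt N}-\frac4N$ | quadratics with condition number at most $1+\frac2{\sqrt N}+\frac3N$ |

Above the threshold in the last row, a non-optimal state can attract the noise-free iteration however the neighbors are selected. Thus (H1) cannot be replaced by strong convexity of the cost, even with nearly perfect conditioning.

Section 2 gives definitions and two preliminary facts. Section 3 treats feasible sets. Section 4 determines the conditioning threshold, also for wider neighborhoods. Section 5 proves completeness at that threshold.

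## 2 Surrogates, midpoints and traps

We write $\|\cdot\|$ for the Euclidean norm and a prime for transposition. A *representation* of $\rho\in A_c$ is an expression $\rho=\sum_j\alpha_jr^j$ with $r^j\in A_d$, $\alpha_j>0$ and $\sum_j\alpha_j=1$. Its *cost* is $\sum_j\alpha_jJ(r^j)$, its *moment* is $\sum_j\alpha_j\|r^j\|^2$, and its *width* is $\max_{j,l}\|r^j-r^l\|_\infty$. The width is at most 1 exactly when every $r^j$ is a *neighbor* of $\rho$, meaning that $r^j_i\in\{\lfloor\rho_i\rfloor,\lceil\rho_i\rceil\}$ for all $i$.

**Definition 1** *$A_d$ is admissible if every $\rho\in A_c$ has a representation of width at most 1.*

This is the applicability condition of [1, Section 6].

**Definition 2** *Let $R$ be a positive integer. An $R$-surrogate is a function $J_c:A_c\to\mathbb R$ that agrees with $J$ on $A_d$ and whose value at each $\rho$ is the cost of some representation of $\rho$ of width at most $R$. A surrogate is a 1-surrogate.*

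Every selection of neighbors allowed in [1] produces a surrogate. Let $\bar J(\rho)$ be the least cost of any representation of $\rho$. The function $\bar J$ is convex and piecewise linear. If $J$ is the restriction of a convex function, then $\bar J=J$ on $A_d$ by Jensen's inequality.

The following lemma is a variant of the midpoint criterion in [3],[5].

**Lemma 2.1** *Suppose that, whenever $p,q\in A_d$ and $\|p-q\|_\infty>R$, their midpoint has a representation with no larger cost and strictly smaller moment than $\frac12p+\frac12q$. Then every $\rho\in A_c$ has a representation of width at most $R$ and cost $\bar J(\rho)$.*

**Proof.** By compactness, among the representations of $\rho$ of least cost there is one of least moment. Suppose it uses $p$ and $q$ with $\|p-q\|_\infty>R$. Remove a small weight $\epsilon$ from each, and add $2\epsilon$ times the assumed representation of their midpoint. The cost does not increase and the moment decreases, a contradiction. ■

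**Corollary 2.1** *$A_d$ is admissible if and only if the midpoint of every $p,q\in A_d$ with $\|p-q\|_\infty\ge2$ has a representation of width at most 1.*

**Proof.** Necessity is immediate. For sufficiency, let $m$ be the midpoint and $\nu$ the number of odd entries of $p-q$. A representation by neighbors has moment $\|m\|^2+\nu/4<\|m\|^2+\|p-q\|^2/4$. Apply Lemma 2.1 with $J=0$. ■

**Definition 3** *An $R$-trap is a non-optimal state $p\in A_d$ such that $J(r)>J(p)$ for all $r\in A_d$ with $0<\|r-p\|_\infty\le R$.*

Without noise, the iteration of [1] has the form

$$\rho_{n+1}=\pi[\rho_n-\eta_ng_n],\tag{2}$$

where $\pi$ is the Euclidean projection onto $A_c$ and $\eta_n>0$. The gradient $g_n$ satisfies $g_n'(r^j-r^l)=J(r^j)-J(r^l)$ for the states in some representation of $\rho_n$ of width at most 1. There are finitely many neighbor sets, so $\|g_n\|\le G$ for some constant $G$.

**Proposition 2.1** *An $R$-trap $p$ is a strict local minimum of every $R$-surrogate, so none of these is convex. If $p$ is a 1-trap, $\sum_n\eta_n=\infty$, and $\|\rho_0-p\|^2+G^2\sum_n\eta_n^2<1/N$, then (2) converges to $p$ for every sequence of neighbor selections.*

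**Proof.** Choose $\Delta>0$ no larger than any of the differences $J(r)-J(p)$ in Definition 3. If $\|\rho-p\|_\infty<1$, a representation of $\rho$ of width at most $R$ uses only states within distance $R$ of $p$. Therefore

$$\sum_j\alpha_jJ(r^j)-J(p)\ \ge\ \Delta\sum_{r^j\ne p}\alpha_j\ \ge\ \frac\Delta R\|\rho-p\|_\infty .\tag{3}$$

This proves the first claim.

Now let $R=1$ and suppose $\|\rho_n-p\|^2<1/N$. Each component of $r^j-p$ is zero or has the sign of the same component of $\rho_n-p$. Hence $\sum_j\alpha_j\|r^j-p\|_1=\|\rho_n-p\|_1<1$, so some $r^j$ equals $p$. The left side of (3) is then $g_n'(\rho_n-p)$. Since $\pi$ is nonexpansive,

$$\|\rho_{n+1}-p\|^2\le\|\rho_n-p\|^2-2\eta_n\Delta\|\rho_n-p\|_\infty+\eta_n^2G^2 .$$

By induction this holds for all $n$. It implies that $\|\rho_n-p\|$ converges and that $\sum_n\eta_n\|\rho_n-p\|_\infty<\infty$. The limit must be zero. ■

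## 3 Recognition of admissible feasible sets

We consider two extensions of (1). In the first, users consume the resource in units of different positive integer sizes $a_i$:

$$A_d=\{r\in\mathbb Z_+^N:\ a'r=K\}.\tag{4}$$

In the second, which arises in call admission, resource $e$ has integer capacity $K_e$ and is shared by a set $S_e$ of users. Every user needs at least one resource, and

$$A_d=\Big\{r\in\mathbb Z_+^N:\ \sum_{i\in S_e}r_i\le K_e\ \text{ for all }e\Big\}.\tag{5}$$

In both cases admissibility is in $\Pi_2^p$. By Corollary 2.1 and Carathéodory's theorem, it says that for all feasible $p,q$ there exist at most $N+1$ feasible neighbors of their midpoint whose convex hull contains it. All these states have polynomial encoding length, and containment is checked by linear programming.

**Example:** Take the constraints $r_1+r_2+r_3\le2$, $r_2+r_4\le1$ and $r_3+r_4\le1$. The midpoint of $[2,0,0,1]'$ and $[0,1,1,0]'$ makes all three tight. A neighbor used to represent it would need $r_1=1$, $r_2+r_3=1$ and $r_2=r_3$, which is impossible. This set is not admissible.

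### 3.1 Encoding of quantified formulas

Let $\varphi$ be a conjunction of clauses, each with three distinct literals, and let $U$ be a subset of its variables. Let $\Phi$ be the statement that every assignment to $U$ extends to an assignment satisfying $\varphi$. Deciding $\Phi$ is $\Pi_2^p$-complete [9],[10].

Let $V$ consist of all literals, all clauses, and two symbols $\sigma,\tau$. Form a set $\mathcal T$ of ordered triples:

- $(\xi,\bar\xi,\sigma)$ and $(\xi,\bar\xi,\tau)$ for each variable $\xi$;
- $(\ell_1,\ell_2,C)$ and $(C,\ell_3,\sigma)$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$.

Call $\psi\in\{0,1\}^V$ *consistent* if

$$\psi_i+\psi_j-\psi_l\in\{0,1\}\quad\text{for all }(i,j,l)\in\mathcal T,\tag{6}$$

and *proper* if, in addition, $\psi_\sigma=1$ and $\psi_\tau=0$. A *choice* is a set $F$ consisting of one literal of each variable in $U$.

**Lemma 3.1** *The two constant vectors are consistent, and $1-\psi$ is consistent whenever $\psi$ is. The restrictions of proper vectors to the literals are exactly the satisfying assignments of $\varphi$. In particular, $\Phi$ holds if and only if, for every choice $F$, some proper vector vanishes on $F$.*

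**Proof.** The first sentence follows directly from (6). Let $\psi_\sigma=1$ and $\psi_\tau=0$. The two triples of a variable say that $\psi_\xi+\psi_{\bar\xi}=1$. Those of a clause give $\psi_C\le\psi_{\ell_1}+\psi_{\ell_2}$ and $\psi_C+\psi_{\ell_3}\ge1$, so the clause is satisfied. Conversely, a satisfying assignment becomes proper on setting $\psi_C=\max(\psi_{\ell_1},\psi_{\ell_2})$. ■

The pair $\psi,1-\psi$ has the same midpoint as the two constant vectors. This device comes from hardness proofs for non-adjacency in 0/1 polytopes [11],[12]. Here we must also encode the universal quantifier and control the midpoints of all other pairs of feasible states.

### 3.2 One weighted capacity constraint

**Theorem 3.1** *With the data written in binary, deciding whether (4) is admissible is $\Pi_2^p$-complete, even if $\max_ia_i\le(1+2^{-N})\min_ia_i$.*

**Proof.** We first use several equations. Introduce unknowns $y_i$ for $i\in V$, unknowns $h_\ell$ for the literals of the variables in $U$, slack unknowns $g$, and one unknown $z$. Impose

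$$\begin{aligned}
y_i+y_j-y_l&=g_{ijl} &&\text{for }(i,j,l)\in\mathcal T\cup\{(\sigma,\tau,l):l\in V\setminus\{\sigma,\tau\}\},\\
h_\xi+h_{\bar\xi}+y_\tau&=1&&\text{for }\xi\in U,\\
h_\ell+y_\ell&=g_\ell&&\text{for every }h_\ell,\\
y_\sigma+y_\tau&=z.
\end{aligned}\tag{7}$$

Give every unknown a partner, and require the two to sum to 1, or to 2 in the case of $z$. Let $A_d$ be the set of non-negative integer solutions. All components are affine functions of $(y,h)$, and all except $z$ and its partner are binary.

Two states at distance at least 2 must have $z=0$ and $z=2$. The states with $z=0$ are $p^F=(y,h)=(0,1_F)$, one for each choice $F$. The only state with $z=2$ is $q=(1,0)$.

If a proper $\psi$ vanishes on $F$, then $(\psi,1_F)$ and $(1-\psi,0)$ are feasible and have $z=1$. They represent $(p^F+q)/2$ with width at most 1.

Conversely, take any representation of that midpoint of width at most 1. All its states have $z=1$, and $h_\ell=0$ for $\ell\notin F$. One of them has $y_\tau=0$. In that state $y$ is proper and $h=1_F$, so $y$ vanishes on $F$. By Corollary 2.1 and Lemma 3.1, $A_d$ is admissible if and only if $\Phi$ holds.

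It remains to aggregate the equations, which is a standard technique [13]. Write the whole system as $Br=f$, with entries of $B$ in $\{0,\pm1\}$ and entries of $f$ in $\{0,1,2\}$. Every solution has total $K_0=N/2+1$. Multiply row $e$ by $(K_0+3)^{e-1}$ and add the rows, obtaining $b'r=f^*$. For $r\in\mathbb Z_+^N$ with total $K_0$, every row residual has absolute value at most $K_0+2$. For such $r$, therefore, $b'r=f^*$ is equivalent to $Br=f$.

Let $\beta=\max(1,\|b\|_\infty,|f^*|)$ and $M=2^{N+2}\beta(K_0+2)$, and set

$$a_i=M+b_i,\qquad K=MK_0+f^*.$$

If $r\in\mathbb Z_+^N$ satisfies $a'r=K$ and has total $K_0+d$ with $d\ne0$, then

$$M|d|=|f^*-b'r|\le\beta(K_0+2)|d|,$$

which is false. Hence (4) is exactly $A_d$. The data have polynomial length, and $(M+\beta)/(M-\beta)\le1+2^{-N}$. ■

### 3.3 Shared resources

A set of the form (5) is closed under decreasing components. It therefore contains many more pairs of states that the reduction must handle.

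**Theorem 3.2** *Deciding whether (5) is admissible is $\Pi_2^p$-complete, even if $K_e\le2$ and $|S_e|\le3$ for all $e$.*

**Proof.** The users are $z,s_1,s_2$, users $x_i,y_i$ for $i\in V$, and users $h_\ell$ as before. Let $H$ be the set of all $h_\ell$, let $X=\{x_i:i\in V\}\cup H$, and let $Y=\{y_i:i\in V\}$. The constraints are

$$z+s_1+s_2\le2,\quad s_1+x_\sigma\le1,\quad s_2+x_\tau\le1,\quad x_i+y_i\le1\ \ (i\in V),\tag{8}$$

$$y_i+y_j+x_l\le2,\quad x_i+x_j+y_l\le2\qquad((i,j,l)\in\mathcal T),\tag{9}$$

$$h_\ell+h_{\bar\ell}\le1,\quad h_\ell+s_2\le1,\quad h_\ell+y_\ell\le1\qquad(h_\ell\in H),\tag{10}$$

$$s_1+s_2+w\le2\qquad(w\in X),\tag{11}$$

$$x_\sigma+w+y_i\le2\qquad(w\in H\cup\{x_\tau\},\ i\in V).\tag{12}$$

All components except $z$ are binary. We describe a state by $z$ and the set of other users that receive a unit. By Corollary 2.1, we need only consider pairs $(2,P)$ and $(0,P')$. Note that $s_1,s_2\notin P$.

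Suppose $\Phi$ holds. We find two feasible states with $z=1$ and the same sum as the given pair.

*Case 1: $\{s_1,s_2\}\not\subset P'$.* Use $P$ and $P'$ themselves. In the remaining cases $s_1,s_2\in P'$, so $P'\subset\{s_1,s_2\}\cup Y$ by (11).

*Case 2: $x_\sigma\notin P$.* Move $s_1$ from $P'$ to $P$.

*Case 3: $P$ is disjoint from $H\cup\{x_\tau\}$.* Move $s_2$ from $P'$ to $P$.

*Case 4: none of the above.* By (12), $P\subset X$, so $P$ and $P'$ are disjoint. By (10) and Lemma 3.1, there is a proper $\psi$ with $\psi_\ell=0$ whenever $h_\ell\in P$. Put

$$\begin{aligned}
E_1&=\{s_1\}\cup\{y_i:\psi_i=1\}\cup\{x_i:\psi_i=0\}\cup(P\cap H),\\
E_2&=\{s_2\}\cup\{y_i:\psi_i=0\}\cup\{x_i:\psi_i=1\}.
\end{aligned}$$

With $z=1$, both sets satisfy (8), (10) and (11) by construction. They satisfy (9) because $\psi$ and $1-\psi$ are consistent. They satisfy (12) because $E_1$ avoids $x_\sigma$ and $E_2$ avoids $H\cup\{x_\tau\}$. The two sets are disjoint and cover $P\cup P'$. Their intersections with $P\cup P'$ give the required states.

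Now suppose $\Phi$ fails, and let $F$ be a choice on which no proper vector vanishes. The states $(2,P)$ and $(0,P')$ with

$$P=\{x_i:i\in V\}\cup\{h_\ell:\ell\in F\},\qquad P'=\{s_1,s_2\}\cup Y$$

are feasible. At their midpoint, all of (8) is tight, as are the last two constraints in (10) for $\ell\in F$. These constraints are then tight at every state of any representation.

A representation of width at most 1 would contain a state with $z=1$ and $s_1=1$. In that state $s_2=0$, $x=1-y$, $y_\sigma=1$ and $y_\tau=0$. Also $h_\ell=1$ and $y_\ell=0$ for $\ell\in F$. By (9), $y$ is a proper vector vanishing on $F$, a contradiction. ■

**Remark.** Neither constant can be lowered. If all $K_e\le1$, then $A_d\subset\{0,1\}^N$ is admissible. If all $|S_e|\le2$, admissibility follows by the known device of directed rounding [14]. Round the midpoint of $p$ and $q$ once toward $p$ and once toward $q$. If two users of a resource are rounded in the same direction, its load lies between its loads at $p$ and $q$. Otherwise its load is an integer within $1/2$ of its load at the midpoint. Both rounded states are thus feasible, and Corollary 2.1 applies.

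## 4 Existence of convex surrogate cost functions

From now on $A_d$ is the set (1). We say that $J$ has *condition number at most $\kappa$* if it is twice continuously differentiable near $A_c$ and, for some $\mu_0>0$,

$$\mu_0\|v\|^2\le v'\nabla^2J(\rho)v\le\kappa\mu_0\|v\|^2\quad\text{whenever }\rho\in A_c\text{ and }\sum_iv_i=0 .$$

Let $\Lambda$ be the set of integer vectors with sum zero. A *class* consists of all vectors of $\Lambda$ congruent to a given one modulo 2. Call a vector *short* if its entries lie in $\{0,\pm1\}$. We shall use three simple facts.

**(F1)** Every $v\in\Lambda$ has an even number $\nu$ of odd entries. Its class therefore contains short vectors $u$, and these have $\|u\|^2=\nu$.

**(F2)** If $p,q\in A_d$, the feasible neighbors of their midpoint are exactly the states $(p+q+u)/2$, with $u$ short and in the class of $p-q$.

**(F3)** If $v\in\Lambda$ and $\|v\|_1\le2K$, then $v=p-q$ for some $p,q\in A_d$. Indeed, add a common non-negative integer vector to the positive and negative parts of $v$.

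### 4.1 Well-conditioned costs

**Theorem 4.1** *Let $J$ have condition number at most $\kappa\le4$, and let $R$ be a positive integer with*

$$R\ge\frac{\kappa-1}2\big(\sqrt{N+2}+2\big).$$

*Then $\bar J$ is a convex $R$-surrogate on (1), for every $K$.*

**Proof.** Put $\delta=(\kappa-1)/(\kappa+1)$. Scale $J$ so that its Hessian, restricted to vectors of sum zero, has eigenvalues in $[1-\delta,1+\delta]$.

Let $p,q\in A_d$, $v=p-q$ and $t=\|v\|_\infty\ge R+1$. After relabeling, and possibly exchanging $p$ and $q$, we have $v_1=t$. By Lemma 2.1, it suffices to find a feasible pair with the same sum, smaller Euclidean distance, and no larger total cost. Suppose there is none.

First try the pair $(p+q\pm u)/2$ from (F2). It is closer, because $\nu<\|v\|^2$. By Taylor expansion at the midpoint $m$, its total cost is at most $2J(m)+(1+\delta)\nu/4$. On the other hand, $J(p)+J(q)\ge2J(m)+(1-\delta)\|v\|^2/4$. Hence

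$$\|v\|^2<\kappa\nu.\tag{13}$$

Next let $I=\{j:v_j<0\}$, and let $\mu\ge1$ be the mean of $|v_j|$ over $I$. For $j\in I$, put $d^j=e_1-e_j$, where the $e_i$ are the unit vectors. The pair $p-d^j$, $q+d^j$ is feasible. It is closer, because

$$\|v-2d^j\|^2=\|v\|^2-4(t+|v_j|-2)<\|v\|^2.$$

Its total cost must therefore exceed $J(p)+J(q)$. Expanding at $p$ and at $q$ gives

$$(d^j)'\big(\nabla J(p)-\nabla J(q)\big)<2(1+\delta).\tag{14}$$

Integrating the Hessian from $q$ to $p$ shows that the projection of $\nabla J(p)-\nabla J(q)$ onto the vectors of sum zero is within $\delta\|v\|$ of $v$. The mean $\bar d$ of the $d^j$ satisfies $\bar d'v=t+\mu$ and $\|\bar d\|^2=1+1/|I|$. Averaging (14), we obtain

$$t+\mu-2<\delta\big(\|\bar d\|\,\|v\|+2\big).$$

The positive entries of $v$ sum to $\mu|I|$, so $\nu\le(1+\mu)|I|$. Also $\nu\le N$. By (13),

$$\|\bar d\|^2\|v\|^2\le\kappa(N+1+\mu).$$

Let $\theta=(\kappa-1)/2$, so that $\delta\le\delta\sqrt\kappa\le\theta\le3/2$. Then

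$$t+\mu-2<\theta\big(\sqrt{N+1+\mu}+2\big)\le\theta\big(\sqrt{N+2}+2\big)+\frac{\theta(\mu-1)}4\le R+\mu-1 .$$

This contradicts $t\ge R+1$. ■

**Remark.** The theorem asserts existence. The representations that attain $\bar J$ depend on the cost, and we do not claim that they can be found efficiently.

### 4.2 Costs with traps

**Theorem 4.2** *Let $K\ge N\ge3$, $1<\kappa\le4$, $\delta=(\kappa-1)/(\kappa+1)$ and $D=\delta\sqrt{N-2}$. For every positive integer $R<D$, there are a cost $J(r)=r'Qr+c'r$, with all eigenvalues of $Q$ in $[1-\delta,1+\delta]$, and states $p,q\in A_d$ such that*

$$J(p)-J(q)=\tfrac12(D-R)^2,$$

*while $J(r)>J(p)$ for every $r\in\mathbb Z^N$ with $0<\|r-p\|_\infty\le R$. In particular, $p$ is an $R$-trap.*

**Proof.** Number the users $0,\dots,N-1$. Let $t=\lceil D\rceil\le N-2$, and choose $L\in\{N-2,N-1\}$ with the parity of $t$. Let $v_0=t$, let $v_1,\dots,v_L\in\{\pm1\}$ have sum $-t$, and let any remaining entry be zero. By (F3), $v=p-q$ for some $p,q\in A_d$.

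Put $a_i=Dv_i/L$ for $1\le i\le L$, and $a_i=0$ otherwise. Let $\lambda=(D-R)^2/(2D)\in(0,t)$. With $w=2r-p-q$, define $J$, up to an additive constant, by

$$4J(r)=\|w\|^2-2(w_0-\lambda)\,a'w.\tag{15}$$

The eigenvalues of $Q$ are $1$ and $1\pm\|a\|$, and $\|a\|=D/\sqrt L\le\delta$. The states $p$ and $q$ correspond to $w=v$ and $w=-v$. Hence $J(p)-J(q)=D\lambda$, as claimed, and

$$4J(p)=L-D^2+(t-D)^2+2D\lambda.\tag{16}$$

Let $r$ be an integer vector with $\|r-p\|_\infty\le R$. Then $w\equiv v\pmod2$ and $|w_0-t|\le2R$. Thus $|w_0-\lambda|\le2R+t\le4D$, and $|(w_0-\lambda)a_i|\le4\delta^2<2$.

For $1\le i\le L$, the minimum of $w_i^2-2(w_0-\lambda)a_iw_i$ over odd $w_i$ is therefore attained at $1$ or $-1$. Summing these minima gives

$$4J(r)\ge L-D^2+\min\big\{(w_0-D)^2+2D\lambda,\ (w_0+D)^2-2D\lambda\big\}.\tag{17}$$

The second entry of the minimum gives a value larger than (16). Indeed, $w_0+D\ge t+D-2R>0$, and

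$$(t+D-2R)^2-(t-D)^2=4(t-R)(D-R)>4D\lambda.$$

The first entry also gives a larger value unless $w_0=t$, because $|t-D|<1$ and $w_0-t$ is even. If $w_0=t$, then $w_0-\lambda>0$, and each remaining component has the unique minimizer $w_i=v_i$. Hence $J(r)>J(p)$ unless $r=p$. ■

The comparison includes infeasible integer vectors $r$. Admitting such neighbors, as in [2], therefore does not remove the local minimum. For fixed $\kappa$ and $R=o(\sqrt N)$, the loss at the trap is $\Omega(N)$.

**Example:** Let $N=5$, $K=20$, $x=r-[4,3.5,3.5,4.5,4.5]'$, and

$$J(r)=\|x\|^2-0.6\,(x_0-0.05)(x_1-x_2-x_3-x_4).$$

This cost has the form (15) and condition number at most 4. The state $[5,4,3,4,4]'$ costs $0.86$, and every other integer vector within distance 1 of it costs at least $0.94$. Yet $[3,3,4,5,5]'$ costs $0.74$.

**Corollary 4.1** *Let $K\ge N\ge3$ and $1<\kappa\le4$. Let $R^*$ be the least $R$ such that every cost with condition number at most $\kappa$ has a convex $R$-surrogate on (1). Then*

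$$\frac{\kappa-1}{\kappa+1}\sqrt{N-2}\ \le\ R^*\ \le\ \Big\lceil\frac{\kappa-1}2\big(\sqrt{N+2}+2\big)\Big\rceil .$$

*For every $K$, a cost with condition number at most $1+2/\sqrt N-4/N$ has a convex surrogate.*

**Proof.** The bounds follow from Theorems 4.1 and 4.2 and Proposition 2.1. For the last claim, apply Theorem 4.1 with $R=1$, using

$$\Big(\frac1{\sqrt N}-\frac2N\Big)\Big(\sqrt N+\frac1{\sqrt N}+2\Big)<1$$

and $\sqrt{N+2}\le\sqrt N+1/\sqrt N$. ■

For fixed $R$, the largest condition number that guarantees a convex $R$-surrogate is thus $1+2R/\sqrt N+O(1/N)$.

## 5 Recognition of costs with a convex surrogate

Let $J(r)=r'Qr+c'r$, and write $Q(v)=v'Qv$. A vector of $\Lambda$ is *minimal* if it minimizes $Q$ in its class. Such vectors are classical in Voronoi's theory of lattices [15], and bounds on their coordinates are studied in [16]. They are related to surrogates as follows.

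**Lemma 5.1** *Let $K\ge N$, and let $J$ have condition number at most 4. Then $J$ has a convex surrogate if and only if every class contains a short minimal vector. If some class has only the minimal vectors $\pm v$, and $v$ is not short, then $J$ has a 1-trap for a suitable $c$.*

**Proof.** For states $p,q$ with midpoint $m$, we have

$$J(p)+J(q)=2J(m)+\tfrac12Q(p-q).$$

Sufficiency follows from this identity, (F2) and Lemma 2.1.

Conversely, let $v$ be minimal in a class with no short minimal vector. By (F1), $\|v\|^2\le4N$, so $\|v\|_1\le2N$. By (F3), $v=p-q$ for some $p,q\in A_d$. The cost $J(r)$ differs from $\frac14Q(2r-p-q)$ by an affine function. By (F2), every representation of the midpoint by neighbors costs more than $(J(p)+J(q))/2$. Hence no surrogate is convex.

For the last claim, choose $c$ so that, up to a constant, $J(r)=\frac14Q(2r-p-q)+\epsilon v'r$ with small $\epsilon>0$. Then $q$ is better than $p$, and $p$ is better than every other state. Since $\|p-q\|_\infty\ge2$, the state $p$ is a 1-trap. ■

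**Theorem 5.1** *Consider quadratic costs with rational coefficients on (1), with $K\ge N$ and condition number at most*

$$1+\frac2{\sqrt N}+\frac3N .$$

*Deciding whether such a cost has a convex surrogate is $\Pi_2^p$-complete. Moreover, it is $\Pi_2^p$-hard to distinguish matrices $Q$ that give a convex surrogate for every $c$ from those that give a 1-trap for some $c$.*

**Proof.** By Lemma 5.1, a convex surrogate exists exactly when, for every $v\in\Lambda$ with $\|v\|^2\le4N$, there is a short $u$ in its class with $Q(u)\le Q(v)$. This proves membership. The hardness proof has four steps.

**Step 1. Construct $Q$.** Take $V,\mathcal T,U$ from Section 3.1. Put $n=|V|$, $T=|\mathcal T|$, $k=|U|$ and $L=400n^2$, and note that $n\ge2k+2$. The users are:

- a user $0$ and the elements of $V$;
- a set $W$ of $L-n$ further users;
- two users $z_\xi,d_\xi$ for each $\xi\in U$.

Thus $N=L+2k+1$, and we take $K=N$. Define

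$$\begin{aligned}
P(v)={}&(v_\sigma+v_\tau)^2+\sum_{(i,j,l)\in\mathcal T}(v_i+v_j-v_l)^2\\
&+\sum_{\xi\in U}\big[(v_\sigma-2v_{z_\xi})(v_\xi-v_{\bar\xi})-5v_\sigma v_{z_\xi}\big].
\end{aligned}$$

With $B=4+9T+11k$, we have $|P(v)|\le B\max_{i\ne0}v_i^2$. Put

$$\epsilon=\frac1{BL^2},\qquad\gamma=\frac{(2k+3)\epsilon}4\le\frac1{L^2},\qquad\beta=\frac{1+\gamma}L .$$

Choose a vector $s$ with sum $-2$ that equals $1$ on $V$, $\pm1$ on $W$, and $0$ elsewhere. Set

$$Q(v)=\|v\|^2-2\beta v_0\,s'v+\epsilon P(v).\tag{18}$$

The eigenvalues of $Q$ are within $\delta=L^{-1/2}+2L^{-2}$ of 1. We have $L\ge1600$, $N\le1.01L$, and

$$L^{-1/2}-N^{-1/2}\le\frac n{2L^{3/2}}=\frac1{40L}.$$

Hence $\delta\le N^{-1/2}+0.03/N$. The condition number is at most

$$\frac{1+\delta}{1-\delta}=1+2\delta+\frac{2\delta^2}{1-\delta}\le1+\frac2{\sqrt N}+\frac3N .$$

**Step 2. Relate $P$ to the formula.** For an assignment $\zeta\in\{0,1\}^U$, let $P_{\min}(\zeta)$ be the minimum of $P$ subject to $v_i=\pm1$ on $V$ and $|v_{z_\xi}|=\zeta_\xi$ for all $\xi$. Put $P_0(\zeta)=T-2k-5\sum_\xi\zeta_\xi$. We claim that

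$$\begin{aligned}
P_{\min}(\zeta)&=P_0(\zeta)&&\text{if $\zeta$ extends to a satisfying assignment,}\\
P_{\min}(\zeta)&\ge P_0(\zeta)+2&&\text{otherwise.}
\end{aligned}\tag{19}$$

Since $P$ is even, we may take $v_\sigma=1$. The coefficient of $v_{z_\xi}$ is then negative, so the minimum has $v_{z_\xi}=\zeta_\xi$.

The squares in $P$ sum to $T$ if the vector $\psi_i=(1+v_i)/2$ is proper, and to at least $T+4$ otherwise. The term $(1-2\zeta_\xi)(v_\xi-v_{\bar\xi})$ equals $-2$ if $\psi_\xi=\zeta_\xi$ and $\psi_{\bar\xi}=1-\zeta_\xi$, and it is non-negative otherwise. Lemma 3.1 now gives (19).

**Step 3. Identify the minimal vectors that are not short.** Let $v$ be such a vector. Let $\chi_i\in\{0,1\}$ be the parity of $v_i$, and let $\nu=\sum_i\chi_i$.

Draw $u$ uniformly from the short vectors in the class of $v$. If $\chi_0=0$, then $u_0=0$. If $\chi_0=1$, then $E[u_0u_i]=-1/(\nu-1)$ at every other odd position $i$. In either case $E[-2\beta u_0s'u]\le2\beta$. Minimality therefore gives

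$$Q(v)\le\nu+2\beta+L^{-2}<\nu+0.01.\tag{20}$$

Since the condition number is below 2, minimality also gives $\|v\|^2\le2N$.

Put $t=|v_0|$ and $X=\sum_{i\ne0}(v_i^2-\chi_i)$. Either $X=0$ or $X\ge4$. From $|v_i|\le\chi_i+(v_i^2-\chi_i)/2$ we obtain $|s'v|\le L+X/2$. The bound on $\|v\|$ gives $\beta t\le1/4$ and $2t\gamma+\epsilon|P(v)|<0.01$. Substitution in (18) yields

$$Q(v)-\nu\ \ge\ (t^2-2t-\chi_0)+\tfrac34X-0.01 .$$

The bracket equals $0,-2,0$ for $t=0,1,2$, and it is at least 2 for $t\ge3$. By (20), $X=0$ and $t\le2$. Since $v$ is not short, $t=2$. Changing sign if necessary, let $v_0=2$.

Every short $u$ in this class has $u_0=0$, so $Q(u)\le\nu+L^{-2}$. If $v_i\ne s_i$ for some $i\in V\cup W$, then $s'v\le L-1$, and

$$Q(v)\ge\nu+4\beta-4\gamma-L^{-2}>\nu+L^{-2},$$

contrary to minimality. We conclude that, up to sign, every minimal vector that is not short satisfies

$$v_0=2,\qquad v_i=s_i\ \text{ on }V\cup W,\qquad|v_i|\le1\ \text{ elsewhere}.\tag{21}$$

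**Step 4. Compare these vectors with short ones.** Let $v\in\Lambda$ satisfy (21), and put $\zeta_\xi=|v_{z_\xi}|$. Since $v=1$ on $V$, we have $P(v)=4+T-5\sum_\xi v_{z_\xi}$. Therefore

$$Q(v)=\nu-4\gamma+\epsilon P(v)\ \ge\ \nu+\epsilon\big(P_0(\zeta)+1\big),\tag{22}$$

with equality exactly when $v_{z_\xi}=\zeta_\xi$ for all $\xi$.

Any signs on the odd positions outside $W$ extend to a short vector in the class of $v$. Indeed, $\nu$ is even and $|W|\ge n+2k$, so the signs on $W$ can restore the zero sum. The least value of $Q$ on the short vectors of the class is consequently

$$\nu+\epsilon P_{\min}(\zeta).\tag{23}$$

If $\Phi$ holds, then (19), (22) and (23) show that no vector satisfying (21) is minimal. By Step 3, all minimal vectors are short. Lemma 5.1 gives a convex surrogate for every $c$.

If $\Phi$ fails, choose an assignment $\zeta$ with no satisfying extension. Define $v^*$ by (21) together with $v^*_{z_\xi}=\zeta_\xi$ and $v^*_{d_\xi}=-\zeta_\xi$. Then $v^*\in\Lambda$. By (19), (22) and (23), it is strictly better than every short vector in its class.

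By Step 3 and the equality case of (22), a minimal vector in this class agrees with $v^*$, up to overall sign, except possibly at the users $d_\xi$. There, parity and the zero sum force agreement as well. The only minimal vectors are thus $\pm v^*$. By Lemma 5.1, no convex surrogate exists, and some $c$ produces a 1-trap. ■

## 6 Conclusions

The applicability question left open in [1] is $\Pi_2^p$-complete for two immediate extensions of the capacity constraint. Unless NP = coNP, neither the admissible nor the inadmissible sets in these families can be characterized by efficiently verifiable certificates.

On the original feasible set, conditioning guarantees a convex surrogate only up to $1+2/\sqrt N+O(1/N)$. Within a window of width $7/N$, the question changes from one whose answer is always yes to a $\Pi_2^p$-complete one. Neighborhoods of fixed width $R$ move the existence threshold only to $1+2R/\sqrt N+O(1/N)$.

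These are worst-case results, and they do not affect the separable convex case. We have not determined the complexity of admissibility for a single inequality $a'r\le K$, or the exact constant in Corollary 4.1 when $\kappa$ is bounded away from 1.
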